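# Convex lower bounds in sparsity-aware sphere decoding: Exact complexity exponents for Gaussian channels at sublinear sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparsity-aware sphere decoder of Barik and Vikalo can be accelerated by bounding the objective function from below at each node. We determine how much convex bounds can gain. We consider binary vectors of length $m$ with $l$ ones, where $l\to\infty$ and $l=o(m)$, observed through a Gaussian matrix of fixed aspect ratio. The Gaussian noise amplitude is a constant multiple $\rho$ of its value at the recovery threshold. The basic decoder then visits $\binom ml^{1-o(1)}$ nodes under every symbol ordering. With arbitrary convex relaxations of the constraints and arbitrary branching, the smallest search tree has $\binom ml^{E_0+o(1)}$ nodes. The exponent $E_0$ is explicit, vanishes exactly for $\rho\le1/2$, and peaks at $(13\sqrt{13}-35)/54\approx0.220$. A decoder that sorts the symbols once attains it. We also find the exact exponent when the objective may be replaced by any one equivalent convex quadratic. For square matrices this exponent vanishes exactly for $\rho\le(1+\sqrt5)/4$. The same threshold holds when the basic semidefinite relaxation is solved at every node, provided that the decoder branches on single symbols. All results count nodes and hold with probability tending to one.

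## I. Introduction

For $H\in\mathbb R^{n\times m}$ with $n\ge m$ and an observation $y\in\mathbb R^n$, the sparse binary least-squares problem is

$$\min_{x\in\mathcal X}\|y-Hx\|^2,\qquad \mathcal X=\{x\in\{0,1\}^m:\|x\|_0\le l\}.\tag{1}$$

It arises when a few active users or channel taps must be identified among many. Barik and Vikalo [1] added a sparsity test to the sphere decoder of Fincke and Pohst [2] and derived the mean and variance of its complexity. Following Stojnic, Vikalo and Hassibi [3], they also proposed to prune nodes using a lower bound on the part of the objective that involves the undecided symbols. They supported this proposal by simulations and left alternative relaxations for future work. We ask how small the search tree becomes when both the convex relaxation and the branching are chosen optimally.

The classical complexity analyses concern decoders without such bounds. Hassibi and Vikalo [4] computed the expected complexity, and Jaldén and Ottersten [5] showed that it is exponential at fixed signal-to-noise ratio. Seethaler et al. [6] found its tail exponent for infinite lattices. In integer programming, relaxations are commonly strengthened by perturbing the diagonal of the quadratic form [7], [8]. Lower bounds for trees with general branching are known for specially constructed polytopes, random perturbations of them, and random formulas [9]–[11]. Those results do not apply to (1). A separate literature studies recovery of the transmitted vector, including the threshold for sparse signals [12] and polynomial-time MIMO detection [13]. An exact decoder has the further task of ruling out every other candidate.

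We give matching upper and lower bounds for Gaussian $H$ in the regime (2) below. Table I lists the smallest exponent $E$ for which a tree with $\binom ml^{E+o(1)}$ nodes exists. To our knowledge, no such exponents were known for sphere decoding with lower bounds.

**Table I.** Optimal exponents in the regime (2). The quantities $E_0$, $E_*$ and $\rho_*$ are given in (8), (11) and (12).

| Pruning rule | Branching on single symbols | Arbitrary branching |
|---|---|---|
| Sphere and sparsity tests | $1$ | not studied |
| Convex relaxation, original objective | $E_0$ | $E_0$ |
| One convex quadratic reformulation | zero iff $\rho\le\rho_*$ | $E_*$ |
| A new reformulation at each node | zero iff $\rho\le\rho_*$ | $0$ |

Our lower bounds use the fact that a pruned node must also exclude averages of its integer points. This observation appears in [10] and in the hiding sets of Kaibel and Weltge [14]. We control the averages by an entropy argument, in the spirit of the proof of Chang's inequality in [15].

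Section II defines the model and the algorithms. Section III treats convex relaxations for the binary and ternary alphabets. Section IV optimizes over reformulations of the objective, and Section V lets the reformulation depend on the node. Section VI concludes. The lemmas are proved in the Appendix.

## II. Algorithms

### A. System model

Let $y=Hx_t+\nu$. The entries of $H$ are independent $\mathcal N(0,1)$, the noise $\nu\sim\mathcal N(0,\sigma^2I)$ is independent of $H$, and $x_t$ is a fixed binary vector with exactly $l$ ones. Put $\Lambda=\log(m/l)$. Throughout, $m\to\infty$ and

$$\frac mn\to\beta\in(0,1],\qquad l\to\infty,\qquad \frac lm\to0,\qquad \frac{2\sigma^2\Lambda}{n}\to\rho^2,\tag{2}$$

with $0<\rho<\infty$. Under the uniform prior on $\mathcal X$ used in [1], the vector $x_t$ has exactly $l$ ones with probability tending to one. We abbreviate this last phrase by *whp*. Random $o(\cdot)$ terms are meant in probability.

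Since $\log|\mathcal X|=(1+o(1))l\Lambda$, we call $\log N/(l\Lambda)$ the *exponent* of a count $N$. Factors $e^{O(l)}$ and $m^{O(1)}$ change it by $o(1)$.

Let $G=H^TH/n$ and $b=H^Ty/n$. We work with the normalized objective

$$F(x)=\frac{\|y-Hx\|^2-\|y\|^2}{n}=x^TGx-2b^Tx,\qquad F^\star=\min_{\mathcal X}F.$$

Set $\bar\rho=\max(1,\rho)$ and $v=(1-2\bar\rho)l$. Lemma 1 will show that $F^\star=v+o(l)$.

### B. Sparsity-aware sphere decoding

In a *symbol search*, each node fixes some symbols and leaves the others free. A node that is not pruned selects a free symbol, by any rule, and has one child for each of its two values. Children with more than $l$ ones are omitted.

The basic decoder of [1] is a symbol search with a fixed order. Its sphere test prunes a node when the minimum of $\|y-Hx\|$ over all real values of the free symbols exceeds the radius. Our lower bounds allow any radii that are at least the optimal distance, as they must be in the final pass of an exact decoder.

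### C. Convex lower bounds

The convex hull of the candidates at a node of a symbol search is the *node polytope*

$$\Big\{x\in[0,1]^m:\ \sum_ix_i\le l,\ x\text{ agrees with the fixed symbols}\Big\}.\tag{3}$$

Minimizing $F$ over (3) is a convex quadratic program. Table II gives the resulting decoder. For any fixed $\eta>0$ it solves (1) whp, because $F^\star<v+\eta l$ whp.

**Table II.** Sorted sparsity-aware sphere decoder.

| Step | Operation |
|---|---|
| 1. Sort | Order the symbols by decreasing $b_i$. |
| 2. Branch | Fix symbols in this order, using at most $l$ ones. |
| 3. Bound | Prune a node if the minimum of $F$ over (3) exceeds $v+\eta l$. |
| 4. Output | Return the best complete vector reached. |

A decoder may also change the objective. For $a\in\mathbb R^m$, let

$$F_a(x)=F(x)+\sum_i(1-a_i)x_i(1-x_i).$$

For $l\ge2$ these are all the quadratics that agree with $F$ on $\mathcal X$, as one sees by evaluating at vectors with at most two ones. We call $a$ *admissible* if $F_a$ is convex, that is, if $G-I+\operatorname{diag}(a)\succeq0$. The all-ones vector $\mathbf 1$ gives $F$ itself.

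To allow arbitrary branching, let $K(a)$ be the least number of sets $Y\subseteq\mathcal X$ that cover $\mathcal X$ and each satisfy

$$\min_{x\in\operatorname{conv}Y}F_a(x)\ge F^\star.\tag{4}$$

Singletons satisfy (4). So does the set of candidates at any node that is pruned by bounding $F_a$ on a convex set containing them. Hence every exact search that prunes in this way has at least $K(a)$ leaves, where each discarded region counts as a leaf. This covers box, spherical and $\ell_1$ relaxations and their Lagrangian duals. It also covers all cutting planes in $x$ that are valid for the candidates at the node, and branching on arbitrary linear forms, as in lattice reduction.

*Remark 1:* The bound in [1, Sec. V] is evaluated by orthogonal matching pursuit followed by rounding. This produces a feasible point of the subproblem, whose value bounds the minimum from above. Such pruning is not guaranteed to retain the optimum, and we consider only valid lower bounds.

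## III. Complexity with Convex Relaxations

Let $w_i$ be $b_i$ clipped to $[-\bar\rho,\bar\rho]$. We call $p_i=2(\bar\rho-w_i)\in[0,4\bar\rho]$ the *price* of symbol $i$. For $\theta\in[0,1]$, put

$$P_\theta=\{i:b_i\ge\rho\theta\},\qquad p(\theta)=2(\bar\rho-\rho\theta).$$

Prices are at most $p(\theta)$ on $P_\theta$ and at least $p(\theta)$ elsewhere.

*Lemma 1:* Under (2), the following hold.

(a) Whp $\|G\|\le5$. For any deterministic $k=o(m)$, we have $\max_{|A|\le k}\|G_{AA}-I\|=o(1)$.

(b) For fixed $\theta\in[0,1]$, we have $|P_\theta|\le l\,e^{(1-\theta^2+o(1))\Lambda}$, with equality if $\theta<1$. For fixed $\epsilon>0$, only $o(m)$ indices have $|b_i|>\epsilon$. Whp at least $3m/4$ indices have $b_i^2\ge\rho^2/(40\Lambda)$.

(c) Uniformly over $x\in\operatorname{conv}\mathcal X$ and $a\in\mathbb R^m$,

$$F_a(x)-v=\sum_ix_i\big[p_i-a_i(1-x_i)\big]+(2\bar\rho-1)\Big(l-\sum_ix_i\Big)+o(l).\tag{5}$$

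(d) $F^\star=v+o(l)$.

*Proof:* See Appendix A.

Appendix A also shows that the solution of (1) shares $l-o(l)$ ones with $x_t$ when $\rho<1$, and $o(l)$ ones when $\rho>1$. Thus $\rho=1$ is the threshold for recovering most of the support (compare [12]).

We first record the cost of using no additional bound.

*Proposition 1:* Under (2), whp every symbol search that uses only the sphere and sparsity tests has exponent $1+o(1)$.

*Proof:* Consider a node whose free set $J$ has $|J|\ge m/2$. Assign the real value $b_i/5$ to each $i\in J$. The fixed ones contribute $O(l)$ to $\|x\|^2$, and also to $b^Tx$ by (13) in Appendix A. By Lemma 1(a) and (b),

$$F(x)\le5\|x\|^2-2b^Tx\le O(l)-\frac{\|b_J\|^2}{5}\le O(l)-\frac{\rho^2m}{800\Lambda}.$$

Since $m/(l\Lambda)\to\infty$, this is less than $F^\star$. All nodes of depth at most $m/2$ therefore pass the sphere test, and the tree has at least $\binom{\lfloor m/2\rfloor}{l}$ nodes. It has at most $(m+1)|\mathcal X|$ nodes. ∎

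### A. Binary alphabet $\{0,1\}$

By (5), the relaxed objective is low when mass is spread over many symbols of low price. A pruned set must prevent this spreading, and can then contain only a small fraction of the candidates supported on those symbols.

*Lemma 2:* Fix $\pi\ge0$ and $\alpha>0$. Suppose that $|P|>l$, and that $p_i\le\pi$ and $a_i\ge\alpha$ for all $i\in P$. Then, uniformly over such $P$ and $a$,

$$\log K(a)\ge\Big(1-\frac\pi\alpha\Big)\,l\log\frac{|P|}{l}-o(l\Lambda).$$

*Proof:* See Appendix B.

Taking $P=P_\theta$ leads to the functions

$$e(\theta,\alpha)=(1-\theta^2)\Big(1-\frac{p(\theta)}{\alpha}\Big)_+,\qquad E(\alpha)=\max_{0\le\theta\le1}e(\theta,\alpha).\tag{6}$$

The function $E$ is continuous and nondecreasing. Since $p(\theta)\ge2(1-\theta)\ge1-\theta^2$, it satisfies $E(\alpha)\le\alpha/4$.

For upper bounds we group the symbols into classes. Fix an integer $q\ge2$, let $\theta_j=j/q$, and put

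$$C_0=[m]\setminus P_{\theta_1},\qquad C_j=P_{\theta_j}\setminus P_{\theta_{j+1}}\ \ (0<j<q),\qquad C_q=P_1.$$

Prices in $C_j$ are at least $\pi_j$, where $\pi_j=p(\theta_j)-2\rho/q\ge0$ for $j<q$, and $\pi_q=0$.

If $R\ge1$ and $M\le lR$, then $\sum_{k\le f}\binom Mk\le R^f(1+1/R)^M\le R^fe^l$. Hence Lemma 1(b) gives, uniformly over $f\le l$,

$$\#\{T\subseteq C_j:|T|\le f\}\le\exp\big((1-\theta_j^2)f\Lambda+o(l\Lambda)\big).\tag{7}$$

The bound for $j=0$ also holds with $[m]$ in place of $C_0$.

*Theorem 1:* Under (2), the exponent of $K(\mathbf 1)$ converges in probability to

$$E_0=\max_{0\le\theta\le1}(1-\theta^2)\,(2\rho\theta+1-2\bar\rho)_+.\tag{8}$$

For every $\epsilon>0$ there is $\eta>0$ such that whp the decoder in Table II solves (1) with exponent at most $E_0+\epsilon$.

*Proof:* Note that $E_0=E(1)$. Lemma 2 with $P=P_\theta$ and $\alpha=1$ gives the lower bound $e(\theta,1)-o(1)$ for each fixed $\theta<1$. It remains to count the nodes of the decoder, whose leaves form a cover satisfying (4).

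Consider an unpruned node with $f_j$ ones fixed in $C_j$, and let $f=\sum_{j<q}f_j$. If $f>0$, define

$$\bar\theta=\frac1f\sum_{j<q}f_j\theta_j,\qquad \bar\pi=\frac1f\sum_{j<q}f_j\pi_j=p(\bar\theta)-\frac{2\rho}q.$$

The symbols are fixed in order of increasing price, so every free symbol has price at least $\bar\pi$. The free symbols have total mass at most $l-f$. By (5), every point of the node polytope satisfies

$$F(x)-v\ge\bar\pi f-(1-\bar\pi)_+(l-f)-o(l)\ge f-(1-\bar\pi)_+\,l-o(l).$$

As the node is unpruned, $f/l\le(1-p(\bar\theta))_++2\rho/q+\eta+o(1)$. Concavity of $1-\theta^2$ now gives

$$\sum_{j\le q}(1-\theta_j^2)f_j\le(1-\bar\theta^2)f\le\big(E_0+2\rho/q+\eta+o(1)\big)l.$$

The resulting bound on the sum is trivially true if $f=0$.

A node is determined by its depth and its set of ones, and there are at most $(l+1)^{q+1}$ profiles $(f_j)$. By (7), the number of unpruned nodes has exponent at most $E_0+2\rho/q+\eta+o(1)$. Every visited node other than the root is a child of one of them. Take $q$ large and $\eta$ small. ∎

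*Remark 2:* We have $E_0=0$ exactly when $\rho\le1/2$, which is about $6.02$ dB above the recovery threshold. For $\rho>1/2$, the maximum in (8) occurs at

$$\theta=\frac{2\bar\rho-1+\sqrt{(2\bar\rho-1)^2+12\rho^2}}{6\rho}.$$

Since $p(\theta)\ge2(1-\theta)$ with equality at $\rho=1$, the exponent is largest at the recovery threshold. Its value there is $(13\sqrt{13}-35)/54$.

### B. Ternary alphabet $\{-1,0,1\}$

*Corollary 1:* Theorem 1 also holds for the ternary alphabet when $x_t$ has exactly $l$ nonzero entries. The decoder sorts by $|b_i|$ and uses the constraints $\|x\|_\infty\le1$ and $\|x\|_1\le l$.

*Proof:* Define $P_\theta$ and the prices using $|b_i|$. Appendix A applies with $x_{t,i}$ in place of $1$ on the support. It gives Lemma 1(b) and $F(x)=\|x\|^2-2w^Tx+o(l)$ on the convex hull. Hence $F(x)-v$ is at least the right side of (5) evaluated at $a=\mathbf 1$ and $(|x_i|)_i$. Equality holds up to $o(l)$ when the signs of $x$ agree with those of $b$, and (d) follows as before.

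For the lower bound, apply the proof of Lemma 2 to candidates with these signs. In the upper bound, the choice of signs multiplies the count by at most $2^l$. ∎

## IV. Speeding Up the Decoder by Reformulating the Objective

Lemma 2 suggests making $a_i$ small on the few symbols of low price. Convexity then forces $a_i$ to be large on many other symbols. The trade-off is governed by

$$g(\alpha)=\alpha+\frac\beta\alpha-\beta,\qquad 0<\alpha\le\sqrt\beta,\tag{9}$$

through the identity

$$(1-\sqrt\beta\,t)^2-1+(1-t^2)\alpha+t^2g(\alpha)=\frac{(\sqrt\beta\,t-\alpha)^2}{\alpha}.\tag{10}$$

*Lemma 3:* Fix $\alpha\in(0,\sqrt\beta]$ and $\epsilon>0$, and let $k=o(m)$. Whp, for every $A$ with $|A|\le k$, the vector equal to $\alpha+\epsilon$ on $A$ and to $g(\alpha)+\epsilon$ elsewhere is admissible.

*Proof:* See Appendix C.

*Lemma 4:* Fix $\alpha\in(0,\sqrt\beta)$ and $\epsilon>0$. There is $\xi\in(0,1/2)$ for which the following holds whp. Whenever $|J|\ge(1-\xi)m$ and $G_{JJ}-I+\operatorname{diag}(a_J)\succeq0$, at least one of these statements is true:

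1. $a_i\ge\alpha-\epsilon$ for all $i\in J$.
2. $a_i\ge g(\alpha)-\epsilon$ for at least $\xi m$ indices $i\in J$.

*Proof:* See Appendix D.

*Lemma 5:* Fix $q$, positive constants $\alpha_0,\dots,\alpha_q$, and $0<\eta<\min_j\alpha_j/q$. Let $a_i=\alpha_j$ on $C_j$. There is an explicit search that branches on the class sums and then on single symbols, prunes only polytopes on which $F_a>v+\eta l$, and has exponent at most

$$\max_{j<q}\Big[e(\theta_j,\alpha_j)+\frac{2\rho}{q\alpha_j}\Big]+\frac1q+o(1).$$

*Proof:* See Appendix E.

Define $B(\alpha)=e(0,g(\alpha))=(1-2\bar\rho/g(\alpha))_+$ and

$$E_*=\min_{0<\alpha\le\sqrt\beta}\max\{E(\alpha),B(\alpha)\}.\tag{11}$$

The function $g$ decreases from $\infty$ to $2\sqrt\beta-\beta\le1$. Hence there is a unique $\alpha^\circ\in(0,\sqrt\beta)$ with $g(\alpha^\circ)=2\bar\rho$. The function $B$ decreases from $1$ to $0$ on $(0,\alpha^\circ]$ and vanishes afterwards. Since $E$ is nondecreasing and tends to $0$ as $\alpha\to0$, there is $\alpha^*\in(0,\alpha^\circ]$ with $E(\alpha^*)=B(\alpha^*)=E_*$.

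*Theorem 2:* Under (2), the exponent of $\min\{K(a):a\text{ admissible}\}$ converges in probability to $E_*$. Here $a$ may depend arbitrarily on $H$ and $y$. Moreover, $E_*=0$ if and only if

$$\rho\le\rho_*:=\frac{2-\beta+\sqrt{4+\beta^2}}{4}.\tag{12}$$

*Proof:* For the lower bound, apply Lemma 4 with $\alpha=\alpha^*$, $J=[m]$ and a small $\epsilon$. In case 1, Lemma 2 applied to the best set $P_\theta$ gives exponent at least $E(\alpha^*-\epsilon)-o(1)$.

In case 2, discard the $o(m)$ indices with $b_i<-\epsilon$. At least $\xi m/2$ indices remain with $p_i\le2\bar\rho+2\epsilon$ and $a_i\ge g(\alpha^*)-\epsilon$. Lemma 2 gives exponent at least

$$\Big(1-\frac{2\bar\rho+2\epsilon}{g(\alpha^*)-\epsilon}\Big)_+-o(1).$$

Both bounds are uniform in $a$ and tend to $E_*$ as $\epsilon\to0$.

For the upper bound, whp $|P_{\theta_1}|\le me^{-\Lambda/(2q^2)}=o(m)$. By Lemma 3, the choice $\alpha_0=g(\alpha^*)+\epsilon$ and $\alpha_1=\dots=\alpha_q=\alpha^*+\epsilon$ is admissible. Lemma 5 gives exponent at most

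$$\max\{E(\alpha^*+\epsilon),\,e(0,g(\alpha^*)+\epsilon)\}+O(1/q)+o(1).$$

Let $q\to\infty$ and $\epsilon\to0$.

Finally, $E_*=0$ if and only if $E(\alpha^\circ)=0$, which means $\alpha^\circ\le p(1)=2(\bar\rho-\rho)$. This fails for $\rho\ge1$. For $\rho<1$, solving $g(\alpha^\circ)=2$ gives $\alpha^\circ=(2+\beta-\sqrt{4+\beta^2})/2$, and the condition becomes (12). ∎

*Remark 3:* For square matrices, $\rho_*=(1+\sqrt5)/4$, about $1.84$ dB above the recovery threshold. Like $E_0$, the exponent $E_*$ is largest at $\rho=1$. For $\beta=1$, evaluating (11) there gives $\alpha^*\approx0.353$ and $E_*\approx0.084$.

## V. Reformulation at Every Node

At a node with free set $J$, convexity requires only $G_{JJ}-I+\operatorname{diag}(a_J)\succeq0$. The *semidefinite bound* at the node is the supremum, over all such $a$, of the minimum of $F_a$ on (3). By duality [7], [8], it equals the value of the basic relaxation

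$$\min\{\operatorname{tr}(GZ)-2b^Tx:\ Z\succeq xx^T,\ \operatorname{diag}Z=x,\ x\text{ in (3)}\}.$$

*Theorem 3:* Assume (2), and consider symbol searches that prune with the semidefinite bound.

(a) If $\rho\le\rho_*$, then for every $\delta>0$ there is $\eta>0$ such that whp the sorted search with threshold $v+\eta l$ has exponent at most $\delta$. One admissible reformulation suffices for this.

(b) If $\rho>\rho_*$, there is $c=c(\rho,\beta)>0$ such that whp every such search has exponent at least $c$, however it selects its symbols.

*Proof of (a):* Here $\rho<1$ and $\alpha^\circ\le2(1-\rho)$. Take $a_i=2+\epsilon$ on $C_0$ and $a_i=\alpha^\circ+\epsilon$ elsewhere. This vector is admissible by Lemma 3. Outside $C_q$ we have

$$p_i\ge2(1-\rho),\qquad p_i-a_i\ge-\epsilon-2\rho/q.$$

If a node has $f>0$ ones outside $C_q$, then all of $C_q$ is already fixed. By (5), the node is pruned unless

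$$2(1-\rho)f\le(\epsilon+2\rho/q+\eta+o(1))\,l.$$

By (7), the exponent is at most $(\epsilon+2\rho/q+\eta)/(2-2\rho)+o(1)$, which can be made smaller than $\delta$.

*Proof of (b):* Since $E(\alpha^*)=B(\alpha^*)>0$, we can fix $\theta\in(0,1)$ and $\epsilon>0$ with

$$p(\theta)\le\alpha^*-3\epsilon,\qquad 2\bar\rho+2\epsilon\le g(\alpha^*)-3\epsilon.$$

Take $\xi$ from Lemma 4 for $\alpha^*$ and $\epsilon$. Let $M=|P_\theta|$, so that $M/l\to\infty$ and $M=o(m)$. Fix $\zeta\in(0,\xi/4]$ with $4\bar\rho\zeta-2\epsilon(1-\zeta)<-\epsilon$. Call a node *early* if it has depth at most $\xi m$, fixes at most $M/2$ symbols of $P_\theta$, and has at most $\zeta l$ ones.

We claim that no early node is pruned. Let $a$ be any vector allowed at such a node. There is a set $P'$ of at least $M/2$ free symbols on which $p_i\le\pi$ and $a_i\ge\pi+2\epsilon$:

- In case 1 of Lemma 4, take the free symbols of $P_\theta$ and $\pi=p(\theta)$.
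- In case 2, take the indices given there that have $b_i\ge-\epsilon$, and $\pi=2\bar\rho+2\epsilon$.

If the node has $f$ ones, give each symbol of $P'$ the value $(l-f)/|P'|=o(1)$ and set the other free symbols to zero. By (5),

$$F_a(x)-v\le4\bar\rho f-2\epsilon(l-f)+o(l)\le-\epsilon l.$$

This is uniform in $a$ and in the node, so Lemma 1(d) proves the claim.

Now fix the instance and the search tree, and walk down the tree at random. Set a symbol of $P_\theta$ to one with probability $l/M$, and any other symbol with probability $l/m$. Use a separate sequence of independent coins for each kind. Stop when $f_0=\lceil\zeta l\rceil$ ones have been chosen.

By Chebyshev's inequality, with probability at least $1/2$ there are at least $f_0$ heads both among the first $\lfloor M/2\rfloor$ coins of the first sequence and among the first $\lfloor\xi m/2\rfloor$ coins of the second. On this event every node before the stop is early, so the walk reaches a node with $f_0$ ones. Any given such node is reached with probability at most $(l/M)^{f_0}$. The tree therefore has at least $\frac12(M/l)^{f_0}$ nodes, and its exponent is at least $\zeta(1-\theta^2)-o(1)$. ∎

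The restriction to one reformulation in Theorem 2 and the restriction to single symbols in Theorem 3 are both necessary.

*Proposition 2:* Assume (2). For every $\delta>0$, there is a search with general branching and node-dependent convex reformulations that whp solves (1) with exponent at most $\delta$.

*Proof:* Divide the symbols into $\lceil l\Lambda\rceil$ blocks of nearly equal size. For each choice of $l$ blocks, create a child of the root in which all other symbols are zero. These children cover $\mathcal X$, and their number is at most $(e(\Lambda+1))^l=e^{o(l\Lambda)}$.

Each child has at most $m/\Lambda+l=o(m)$ free symbols. By Lemma 1(a), the choice $a_i=\epsilon$ makes $F_a$ convex in these symbols. Run the search of Lemma 5 in each child, with all $\alpha_j=\epsilon$. The exponent is at most $\epsilon/4+2\rho/(q\epsilon)+1/q+o(1)$. Choose $\epsilon$ small and then $q$ large. ∎

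## VI. Conclusion

In the Gaussian regime (2), convex lower bounds reduce the exponent of sparsity-aware sphere decoding from $1$ to $E_0<0.22$. No convex relaxation of the constraints, under any branching rule, improves on the exponent of the sorted decoder. The best single convex quadratic reformulation lowers the exponent to $E_*$. For decoders that branch on single symbols, solving the basic semidefinite relaxation at every node leaves the threshold $\rho_*$ unchanged.

These are limits on the stated classes of searches, and Proposition 2 shows that other algorithms can avoid them. They do not cover nonconvex bounds, such as the exact real-valued $\ell_0$ relaxation, or semidefinite relaxations with further constraints on $Z$. The exact exponent in Theorem 3(b), and the exponents for $l$ proportional to $m$, are not determined here.

## Appendix

### A. Proof of Lemma 1

(a) For $k\le n$, all singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt n$, except with probability $2e^{-s^2/2}$ [16]. Taking $k=m$ gives the first claim. A union bound over the $e^{o(m)}$ sets $A$ gives the second.

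(b) Let $S$ be the support of $x_t$. Given $y$, the $b_i$ with $i\notin S$ are independent $\mathcal N(0,\tau^2)$, where $\tau=\|y\|/n$. We have $y\sim\mathcal N(0,(l+\sigma^2)I)$ and $l\Lambda/n\to0$. Hence $\lambda:=\tau\sqrt{2\Lambda}\to\rho$ in probability.

The Gaussian tail estimate gives $\Pr(b_i\ge\rho\theta\mid y)=e^{-(\theta^2+o(1))\Lambda}$. Thus $|P_\theta\setminus S|$ is conditionally binomial with mean $le^{(1-\theta^2+o(1))\Lambda}$. Markov's inequality gives the upper bound, and Chebyshev's inequality gives the lower bound for $\theta<1$. The set $S$ adds at most $l$ indices. The other two claims follow from $\tau\to0$ and $\Pr(|b_i|\ge\tau/4\mid y)>0.8$.

(c) By (a) with $k=2l$, we have $|x^T(G-I)x'|=o(l)$ uniformly over $x,x'\in\mathcal X$. Bilinearity extends this to the convex hull.

Next, $b_S-\mathbf 1=(G_{SS}-I)\mathbf 1+H_S^T\nu/n$. The first term has norm $o(\sqrt l)$, and the second has expected squared norm $l\sigma^2/n=o(l)$. By Cauchy–Schwarz, $\sum_{i\in S}|b_i-1|=o(l)$.

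For $i\notin S$, we have $\mathbb E[(|b_i|-\lambda)_+\mid y]\le\tau e^{-\Lambda}=\tau l/m$. So, uniformly over sets $T$ of at most $l$ indices outside $S$,

$$\sum_{i\in T}(|b_i|-\rho)_+\le\sum_{i\notin S}(|b_i|-\lambda)_++l|\lambda-\rho|=o(l).$$

Since $\bar\rho\ge\max(1,\rho)$, these two estimates give

$$\sup_{x\in\operatorname{conv}\mathcal X}|(b-w)^Tx|=o(l).\tag{13}$$

Therefore $F(x)=\|x\|^2-2w^Tx+o(l)$. Adding $\sum_i(1-a_i)x_i(1-x_i)-v$ gives (5), with an error that does not depend on $a$.

(d) For $x\in\mathcal X$, the explicit terms in (5) are nonnegative, so $F^\star\ge v-o(l)$. If $\rho\le1$, then $F(x_t)=-l+o(l)=v+o(l)$. If $\rho>1$, any $l$ symbols of $P_\theta$ give a value at most $v+2\rho(1-\theta)l+o(l)$. Let $\theta\to1$. ∎

By (5) and (d), a minimizer has $l-o(l)$ ones, of total price $o(l)$. Up to a total error $o(l)$, each of its ones outside $S$ costs at least $2(1-\rho)$ when $\rho<1$. Each of its ones inside $S$ costs $2(\rho-1)$ when $\rho>1$, with the same total error. This proves the recovery statement following Lemma 1.

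### B. Proof of Lemma 2

Let $R=|P|/l$ and $K=K(a)$. There are at least $R^l$ candidates with exactly $l$ ones, all in $P$. Some member of an optimal cover contains a family $Y$ of at least $R^l/K$ of them. Let $u$ be the average of $Y$, so that $\sum_iu_i=l$. By (4), (5) and Lemma 1(d),

$$0\le F_a(u)-F^\star\le\pi l-\alpha(l-\|u\|^2)+o(l).$$

Hence

$$\|u\|^2\ge(1-\pi/\alpha)l-o(l).\tag{14}$$

The entropy of a bit with mean $s$ is at most $s\log(1/s)+s$. Subadditivity of entropy, applied to a uniform element of $Y$, gives $\log|Y|\le\sum_iu_i\log(1/u_i)+l$. It follows that

$$\sum_{i\in P}u_i\log(Ru_i)\le\log K+l.$$

Since $z\log z\ge-1/e$ for $z\ge0$, every $s\in[0,1]$ satisfies

$$s\log(Rs)=s^2\log R+s^2\log s+(1-s)\,s\log(Rs)\ge s^2\log R-\frac se-\frac1{eR}.$$

Summing over $P$ yields $\|u\|^2\log R\le\log K+2l$. Combine this with (14) and $\log R\le\Lambda$. ∎

### C. Proof of Lemma 3

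We use Gordon's theorem [17]. For a nonempty closed subset $T$ of the unit sphere of $\mathbb R^m$, let $\omega(T)=\mathbb E\max_{u\in T}z^Tu$, where $z\sim\mathcal N(0,I)$. Then

$$\Pr\Big(\min_{u\in T}\|Hu\|<\sqrt{n-1}-\omega(T)-s\Big)\le e^{-s^2/2}.$$

The unit vectors with $\|u_{A^c}\|\le t$ form a set with $\omega\le\sqrt k+t\sqrt m$. Fix a small $\gamma>0$ and take $s=\gamma\sqrt n$. Apply a union bound over the $e^{o(m)}$ sets $A$ and over a grid of values of $t$ with spacing $\gamma$. Whp, for every $A$ and every unit vector $u$, writing $t=\|u_{A^c}\|$,

$$\|Hu\|/\sqrt n\ge1-\sqrt\beta\,t-3\gamma,\qquad\text{and hence}\qquad u^TGu\ge(1-\sqrt\beta\,t)^2-6\gamma.$$

By (10), the stated vector $a$ satisfies $u^T(G-I+\operatorname{diag}a)u\ge\epsilon-6\gamma$. Take $\gamma\le\epsilon/6$. ∎

### D. Proof of Lemma 4

For each index $i$, define the quadratic form

$$Q_i(u)=u^TGu-\|u\|^2+\alpha u_i^2+g(\alpha)\sum_{j\ne i}u_j^2.$$

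Whp its matrix has norm at most $C=6+\alpha+g(\alpha)$.

Suppose that both alternatives fail. Choose $i\in J$ with $a_i<\alpha-\epsilon$. Let $A$ consist of $J^c$ and the indices $j\in J\setminus\{i\}$ with $a_j\ge g(\alpha)-\epsilon$. Then $i\notin A$ and $|A|\le2\xi m$. The semidefinite constraint gives

$$Q_i(u)\ge\epsilon\|u\|^2\quad\text{for every }u\text{ that vanishes on }A.\tag{15}$$

We show that whp (15) fails for all such $i$ and $A$.

*1) A test vector.* Fix $i$. Starting from the coordinate vector $z_1=e_i$ and $\mu'_0=0$, run the Golub–Kahan recursion

$$\mu_kr_k=Hz_k-\mu'_{k-1}r_{k-1},\qquad \mu'_kz_{k+1}=H^Tr_k-\mu_kz_k.$$

The positive numbers $\mu_k$ and $\mu_k'$ normalize $r_k$ and $z_{k+1}$. Both sequences of vectors are orthonormal. By the bidiagonal model of a Gaussian matrix [18], $\mu_k^2\sim\chi^2_{n-k+1}$ and $(\mu'_k)^2\sim\chi^2_{m-k}$.

Let $t=\alpha/\sqrt\beta<1$. For a fixed integer $L$, define the unit vector

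$$u=\sum_{k=1}^Lc_kz_k,\qquad c_k=\sqrt{\frac{1-t^2}{1-t^{2L}}}\,(-t)^{k-1}.$$

Then $u_i=c_1$ and $Hu=\sum_{k\le L}(\mu_kc_k+\mu'_kc_{k+1})r_k$, where we set $c_{L+1}=0$. By chi-square concentration, except with probability $e^{-\Omega(m)}$,

$$u^TGu\le(1-\sqrt\beta\,t)^2+c_L^2+\epsilon/4.$$

As $L\to\infty$, we have $c_1^2\to1-t^2$ and $c_L\to0$. The right side of (10) vanishes for our $t$. Thus $Q_i(u)\le\epsilon/2$ for a sufficiently large fixed $L$.

*2) Its mass on small sets.* Let $O$ be an orthogonal matrix that fixes $e_i$. Replacing $H$ by $HO$ preserves the law of $H$ and replaces $u$ by $O^Tu$. Hence $u-c_1e_i$ is uniformly distributed on a sphere of radius less than one in $e_i^\perp$.

Fix $\gamma>0$, and represent the direction of this vector as a normalized Gaussian vector. The unnormalized vector has squared norm at least $m/2$, except with probability $e^{-\Omega(m)}$. Chernoff's bound gives

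$$\Pr\big(\chi^2_{|A|}>\gamma^2m/2\big)\le2^{|A|/2}e^{-\gamma^2m/8}.$$

There are at most $(e/(2\xi))^{2\xi m}$ sets $A$ with $|A|\le2\xi m$. For $\xi$ small enough in terms of $\gamma$, it follows that $\|u_A\|\le\gamma$ for all such sets not containing $i$, except with probability $e^{-\Omega(m)}$. A union bound makes steps 1 and 2 hold for all $i$ simultaneously.

*3) The contradiction.* Let $u'$ be $u$ with its entries in $A$ set to zero. Then $Q_i(u')\le\epsilon/2+2C\gamma$ and $\|u'\|^2\ge1-\gamma^2$. For small $\gamma$ this contradicts (15). ∎

### E. Proof of Lemma 5

The search has three stages.

1. Branch on the class sums $k_j=\sum_{i\in C_j}x_i$, where $\sum_jk_j\le l$.
2. In each class $C_j$, fix symbols in a set order until $f_j=\lceil(1-\pi_j/\alpha_j)_+k_j\rceil$ ones have been chosen.
3. Fix the remaining symbols in a set order until $\lceil l/q\rceil$ further ones have been chosen or no free symbol remains.

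The polytope of a node is (3) intersected with the constraints on the class sums. Nodes with an empty polytope are discarded at once.

Consider a final node that is neither empty nor a complete vector, and let $f'_j$ be its number of fixed ones in $C_j$. On its polytope, $\sum_{i\in C_j}x_i(1-x_i)\le k_j-f'_j$. The choice of $f_j$ ensures $\pi_jk_j\ge\alpha_j(k_j-f_j)$. By (5),

$$F_a(x)-v\ge\sum_j\big[\pi_jk_j-\alpha_j(k_j-f'_j)\big]-o(l)\ge\sum_j\alpha_j(f'_j-f_j)-o(l).$$

The last sum is at least $(\min_j\alpha_j)\,l/q$. So whp $F_a>v+\eta l$ on all these polytopes, and they are pruned.

A node is determined by the class sums, its depth, and the ones chosen in stages 2 and 3. There are at most $(l+1)^{q+1}$ choices of the sums. For each of them, (7) bounds the logarithm of the number of nodes by

$$\sum_{j<q}(1-\theta_j^2)\Big(1-\frac{\pi_j}{\alpha_j}\Big)_+k_j\Lambda+\frac{l\Lambda}q+o(l\Lambda).$$

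The lemma follows from $\pi_j=p(\theta_j)-2\rho/q$ and $\sum_jk_j\le l$. The argument is unchanged if some symbols are fixed to zero in advance, as in Proposition 2. ∎
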